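# The Price of the Minimax Interchange in Wasserstein Distributionally Robust Regret Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— To minimize the worst-case *ex-ante* regret over a $p$-Wasserstein ball, Cho and Yang proposed a surrogate obtained by interchanging a supremum and an infimum. We ask by what factor the worst-case regret of the surrogate's decision can exceed the optimum. We show that (i) for costs affine in an unrestricted uncertain vector, the worst factor is exactly $2/(1-(1-1/p)^{p-1})$, which equals 4 at $p=2$, provided that $1<p\le2$, or that $p>2$, the problem is convex and the norm is Euclidean; (ii) no finite factor exists for affine costs when $p=1$, or for two-stage linear programs with any $p$; and (iii) for linear costs on 0/1 polytopes, with unrestricted uncertainty, $p=2$ and the Euclidean norm, the surrogate is a second-order cone program of linear size, whose error is at most the radius times a quarter of the longest edge. For this last class, it is NP-hard even to decide whether the exact optimal value is positive.**

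***Index Terms*— Optimization, distributional robustness, regret, approximation factor.**

## I. Introduction

Decisions under uncertainty are usually based on samples. Sample average approximation (SAA) treats their empirical distribution as correct. Wasserstein distributionally robust optimization instead guards against every distribution in a ball around it [1], [2]. Within this framework, one may minimize the worst-case expected cost, the worst-case expected *ex-post* regret, or the worst-case *ex-ante* regret. The last criterion compares a decision with the best one available to someone who knows the distribution but not the outcome.

In [3], Cho and Yang formulate the *ex-ante* problem, called the *exact model*, and replace it by a *surrogate* in which all benchmark decisions share one Lagrange multiplier. They bound the difference between the two objectives by the optimal *ex-post* value. They also solve the surrogate for two-stage linear programs (LPs) with $p=1$. However, their error bound can be positive when the exact optimal regret is zero. This raises a question: *is the decision returned by the surrogate within a constant factor of optimal for the exact model?*

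Related work does not answer it. In [4], evaluating the exact objective is proved NP-hard, and a different relaxation is given for a class of max-affine losses, with an additive error proportional to the radius. In [5], the exact model for least-squares regression is reformulated as a convex program through a lossless interchange. In [6], the *ex-post* model for linear costs and $p=1$ is reduced to a regularized nominal problem. Multiplicative guarantees are classical in robust regret minimization, where optimizing for the center of a symmetric uncertainty set gives a factor of 2 [7], [8]. We use that argument, but the surrogate does not optimize for the center. We know of no earlier multiplicative guarantee for it.

Our contributions are as follows:

- First, for costs affine in an unrestricted uncertain vector, the surrogate's worst factor is exactly
$$C_p=\frac{2}{1-(1-1/p)^{p-1}}.$$
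For $1<p\le2$, this holds with any norm and arbitrary compact decision sets. For $p>2$, it holds for convex problems with the Euclidean norm. For convex problems, we also determine how nearby support constraints change the constant.
- Second, no finite factor exists for affine costs when $p=1$, or for two-stage LPs with any $p$. For $p\le2$ and compact support, admitting one smooth nonaffine term already destroys the guarantee. The worst-case cost and *ex-post* models have no finite factor even for affine costs with $p>1$.
- Third, the interchange can remove NP-hardness at a small additive cost. We show this for linear costs on 0/1 polytopes, with unrestricted uncertainty, $p=2$ and the Euclidean norm.

Since $C_p>3$, the surrogate's worst case over affine costs is worse than the factor 2 of SAA. The third result gives instances on which this order is reversed.

Section II states the models. Sections III and IV prove the upper and lower bounds, respectively. Section V treats 0/1 polytopes.

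*Notation:* We write $[t]_+:=\max\{t,0\}$, $\|\cdot\|_*$ for the dual of a norm $\|\cdot\|$, and $q:=p/(p-1)$, with $q=\infty$ if $p=1$. The samples $\hat\xi_1,\dots,\hat\xi_N$ lie in a closed set $\Xi\subseteq\mathbb R^m$. They have mean $\hat\mu$ and empirical distribution $\hat{\mathbb P}$. The set $\hat{\mathcal P}$ consists of the distributions on $\Xi$ whose $p$-Wasserstein distance $W_p$ from $\hat{\mathbb P}$ is at most $\varepsilon>0$.

## II. Problem Formulation

Let $\mathcal X\subset\mathbb R^n$ be nonempty and compact. Let $f:\mathcal X\times\Xi\to\mathbb R$ be continuous, with $|f(x,\xi)|/(1+\|\xi\|^p)$ bounded. When $\Xi$ is compact, $f$ is bounded, as assumed in [3]. Define
$$g(x,y,\xi):=f(x,\xi)-f(y,\xi),\qquad w:=\frac1N\sum_{i=1}^N\|\xi_i-\hat\xi_i\|^p,$$
where $w$ is a function of $\xi_{1:N}\in\Xi^N$. The exact model and the surrogate minimize, respectively,
$$\hat R^{\mathbf a}(x):=\sup_{\mathbb P\in\hat{\mathcal P},\,y\in\mathcal X}\mathbb E_{\mathbb P}[g(x,y,\xi)],\tag{1}$$
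$$\hat R(x):=\inf_{\lambda\ge0}\ \sup_{y\in\mathcal X,\,\xi_{1:N}\in\Xi^N}\Big\{\lambda(\varepsilon^p-w)+\frac1N\sum_{i=1}^Ng(x,y,\xi_i)\Big\}.\tag{2}$$
As in [3], model M1 minimizes $\sup_{\mathbb P\in\hat{\mathcal P}}\mathbb E_{\mathbb P}[f(x,\xi)]$. Model M2 minimizes $\hat R^{\mathbf p}(x):=\sup_{\mathbb P\in\hat{\mathcal P}}\mathbb E_{\mathbb P}[R^{\mathbf p}(x,\xi)]$, where $R^{\mathbf p}(x,\xi):=\max_y g(x,y,\xi)$.

Strong duality [2, Th. 1] states that, for continuous $\varphi$ with growth of order at most $p$,
$$\sup_{\mathbb P\in\hat{\mathcal P}}\mathbb E_{\mathbb P}[\varphi]=\inf_{\lambda\ge0}\Big\{\lambda\varepsilon^p+\frac1N\sum_{i=1}^N\sup_{\xi\in\Xi}\big[\varphi(\xi)-\lambda\|\xi-\hat\xi_i\|^p\big]\Big\}.$$
It yields $\hat R^{\mathbf a}\le\hat R\le\hat R^{\mathbf p}$ [3], and also $\hat R=\hat R^{\mathbf p}$ when $N=1$.

We say that a model *has factor* $C$ on a class of instances if, on each instance, each of its minimizers $\hat x$ satisfies
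$$\hat R^{\mathbf a}(\hat x)\le C\inf_{x\in\mathcal X}\hat R^{\mathbf a}(x).$$

The standard description of a Lagrangian dual explains what the interchange does.

*Proposition 1:* Fix $x$, and regard (1) and (2) as functions of $t=\varepsilon^p$. For $t>0$, (2) equals the least concave majorant of (1) on $\mathbb R_+$.

*Proof:* For fixed $y$ and $\lambda\ge0$,
$$\sup_{\xi_{1:N}}\Big\{\frac1N\sum_ig(x,y,\xi_i)-\lambda w\Big\}=\sup_{\mathbb P}\big\{\mathbb E_{\mathbb P}[g(x,y,\xi)]-\lambda W_p^p(\mathbb P,\hat{\mathbb P})\big\},$$
where $\mathbb P$ has finite $p$th moment. Here "$\le$" follows by taking the empirical distribution of $\xi_{1:N}$, and "$\ge$" by integrating against an optimal coupling. Let $F(t)$ denote (1). Maximizing over $y$ gives $\sup_{t'\ge0}\{F(t')-\lambda t'\}$. Thus (2) is the infimum at $t$ of the nondecreasing affine majorants of $F$. As $F\ge0$, all its affine majorants are nondecreasing. ■

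The surrogate therefore responds to distributions outside the ball, and its *value* admits no multiplicative bound. For example, take $f=x\xi$, $\mathcal X=[0,1]$, $\Xi=\mathbb R$, $\hat\mu=1$ and $p=2$. At $x=0$ we have $F(t)=[\sqrt t-1]_+$. For $\varepsilon=1$, this gives $\hat R^{\mathbf a}(0)=0$ and $\hat R(0)=1/4$. We show next that the surrogate's *decision* nevertheless has a guarantee.

## III. Performance Guarantees

This section uses the following assumption.

*Assumption 1:* We have $p>1$ and $f(x,\xi)=c(x)+v(x)^\top\xi$ with $c$ and $v$ continuous. For some $\omega\in(1,\infty]$, $\Xi$ contains the ball of radius $\omega\varepsilon$ around every sample.

Here $\omega=\infty$ means $\Xi=\mathbb R^m$. Adding a function of $\xi$ alone to $f$ changes neither (1) nor (2), so costs such as $\|Ax-\xi\|_2^2$ are covered too. Define
$$s_0:=\min\{\omega,q\},\qquad\kappa:=s_0^{1-p},\qquad C_{p,\omega}:=\frac2{1-\kappa}.\tag{3}$$
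Then $C_{p,\omega}=C_p$ for $\omega\ge q$. As $p$ increases, $q^{1-p}$ decreases from $1$ to $1/e$, and it equals $1/2$ at $p=2$. Hence $C_2=4$, $C_3=18/5$, and $C_p\downarrow2e/(e-1)\approx3.16$. We will use
$$C_{p,\omega}>3,\qquad\text{and}\qquad3+2\kappa\le C_{p,\omega}\quad\text{if }p\le2.\tag{4}$$
The second inequality is equivalent to $\kappa\ge1/2$.

By rescaling $\xi$, we take $\varepsilon=1$ in this section. Let
$$h(x):=c(x)+v(x)^\top\hat\mu,\qquad d(x,y):=\|v(x)-v(y)\|_*,$$
$$r_x(\delta):=\max_{y\in\mathcal X}\{h(x)-h(y)+(v(x)-v(y))^\top\delta\}.$$
The means of the distributions in $\hat{\mathcal P}$ fill the unit ball around $\hat\mu$. Therefore,
$$\hat R^{\mathbf a}(x)=\max_{y\in\mathcal X}\{h(x)-h(y)+d(x,y)\}.\tag{5}$$
With $\delta:=\frac1N\sum_i(\xi_i-\hat\xi_i)$, we also have
$$\hat R(x)=\min_{\lambda\ge0}\Big\{\lambda+\sup_{\xi_{1:N}\in\Xi^N}[r_x(\delta)-\lambda w]\Big\}.\tag{6}$$
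The minimum is attained because the expression in braces is lower semicontinuous, at least $\lambda$, and finite for $\lambda>0$. Jensen's inequality gives $\|\delta\|^p\le w$. Equality holds when all samples are translated by $\delta$, which is feasible for $\|\delta\|\le\omega$.

To compare two decisions $x$ and $z$, we write
$$a:=h(x)-h(z),\qquad\beta:=d(x,z),\qquad\rho:=\hat R^{\mathbf a}(z).$$

*Lemma 1:* Under Assumption 1, $\hat R^{\mathbf a}(x)\le\rho+a+\beta$. If also $a\le\kappa\beta+\sigma$, then $\hat R^{\mathbf a}(x)\le C_{p,\omega}(\rho+\sigma)$.

*Proof:* The first claim follows from (5) and the triangle inequality. Taking $y=x$ in the formula for $\hat R^{\mathbf a}(z)$ gives $\beta\le\rho+a$, so $(1-\kappa)\beta\le\rho+\sigma$. Substitute this into $\hat R^{\mathbf a}(x)\le\rho+\sigma+(1+\kappa)\beta$. ■

An SAA decision has $a\le0$, and the same argument gives the known factor 2 [7], [8]. Our task is to bound $a$ when $x$ is chosen by the surrogate.

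### A. Arbitrary Decision Sets

The first theorem concerns any two decisions. It thus also covers inexact solutions of the surrogate.

*Theorem 1:* Suppose that Assumption 1 holds with $\Xi=\mathbb R^m$, under any norm. Let $x,z\in\mathcal X$ and $\nu\ge0$ satisfy $\hat R(x)\le\hat R(z)+\nu$. If $p\le2$, then
$$\hat R^{\mathbf a}(x)\le C_p\big(\hat R^{\mathbf a}(z)+\nu\big).$$
If $p>2$, the same holds with $2C_p$ in place of $C_p$.

*Proof:* We turn an optimal multiplier for $x$ into a multiplier for $z$. Let $\phi_\lambda(G):=\sup_{s\ge0}(Gs-\lambda s^p)$. This function is nonnegative, nondecreasing in $G$, and nonincreasing in $\lambda$. For $H>0$ and $G\ge0$, maximizing $(Gs-H)/s^p$ over $s>0$ shows that
$$\phi_\lambda(G)\le H\iff\lambda\ge\frac{\kappa G^p}{pH^{p-1}}.\tag{7}$$
Now let $\lambda$ attain (6) at $x$. Then $\hat R(x)=\lambda+a+A$, where
$$A:=\sup_{y\in\mathcal X}\{h(z)-h(y)+\phi_\lambda(d(x,y))\}\ge\phi_\lambda(\beta).$$
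Set $\sigma:=[\rho-\beta/2]_+$ if $p\le2$, and $\sigma:=\rho$ otherwise. Fix $y\in\mathcal X$, and let
$$G:=d(z,y),\qquad H:=A+\sigma-h(z)+h(y).$$
We have $d(x,y)\ge|G-\beta|$, and (5) gives $h(y)-h(z)\ge G-\rho$. Hence
$$H\ge\phi_\lambda(|G-\beta|),\qquad H\ge\phi_\lambda(\beta)+G-\beta/2.\tag{8}$$
If $p>2$, we also have $H\ge G$.

We claim that $\phi_{\lambda+\kappa\beta}(G)\le H$. For $G\le\beta/2$, this follows from the first inequality in (8). For $\beta/2<G\le\beta$, it follows from the second. For $G>\beta$, we have $H\ge G-\beta/2>0$ and
$$\frac{G^p-(G-\beta)^p}{p}=\int_{G-\beta}^Gt^{p-1}dt\le\beta H^{p-1}.$$
Indeed, if $p\le2$, concavity bounds the integral by $\beta(G-\beta/2)^{p-1}$. If $p>2$, we use $G\le H$. By (7) and (8),
$$\lambda+\kappa\beta\ge\frac{\kappa(G-\beta)^p}{pH^{p-1}}+\kappa\beta\ge\frac{\kappa G^p}{pH^{p-1}},$$
and (7) proves the claim.

Using the multiplier $\lambda+\kappa\beta$ at $z$ now yields
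$$\hat R(z)\le\lambda+\kappa\beta+A+\sigma=\hat R(x)-a+\kappa\beta+\sigma.$$
Thus $a\le\kappa\beta+\sigma+\nu$. If $p>2$ or $\sigma=0$, Lemma 1 finishes the proof. Otherwise $\beta<2\rho$, and
$$\hat R^{\mathbf a}(x)\le2\rho+(\kappa+\tfrac12)\beta+\nu\le(3+2\kappa)\rho+\nu.$$
The result follows from (4). ■

### B. Convex Problems

Convexity allows bounded uncertainty sets and, for the Euclidean norm, removes the extra factor for $p>2$.

*Theorem 2:* Suppose that Assumption 1 holds, $\mathcal X$ is convex, and $f(\cdot,\xi)$ is convex for every $\xi\in\Xi$. If $p\le2$ or the norm is Euclidean, the surrogate has factor $C_{p,\omega}$. In the remaining cases, it has factor $\max\{C_{p,\omega},3+2\kappa\}$.

*Proof:* Let $x$ minimize $\hat R$, let $\lambda$ attain (6), and set $\eta:=\hat R(x)-\lambda$. Fix $z\in\mathcal X$ and let $b:=v(z)-v(x)$, so that $\|b\|_*=\beta$. The function
$$\Phi:=r_x(\delta)-\lambda w-\eta$$
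is continuous and nonpositive on $\Xi^N$. We call its zeros *active*.

*Step 1: An optimality condition.* For $\alpha>0$ and $\sigma\ge0$, we show that
$$b^\top\delta\le\alpha w+\sigma\text{ at all active points}\ \Longrightarrow\ a\le\alpha+\sigma.\tag{9}$$
Let $\Psi:=b^\top\delta-\alpha w-\sigma$ and $\nu>0$. The set $\{\Psi\ge\nu\}$ is compact because $p>1$, and it contains no active point. Hence $\Phi+\theta\Psi\le\theta\nu$ on $\Xi^N$ for all small $\theta>0$. For $x_\theta:=(1-\theta)x+\theta z$, convexity gives $r_{x_\theta}(\delta)\le r_x(\delta)+\theta(b^\top\delta-a)$ on $\Xi^N$. With the multiplier $\lambda+\theta\alpha$, we obtain
$$\hat R(x)\le\hat R(x_\theta)\le\hat R(x)+\theta(\alpha+\sigma+\nu-a).$$
Letting $\nu\downarrow0$ proves (9).

Young's inequality gives $b^\top\delta\le\beta'(w/p+1/q)$ for every $\beta'>\beta$, so (9) implies $a\le\beta$. If $\beta\le\rho$, then $\hat R^{\mathbf a}(x)\le3\rho$, which suffices by (4). We therefore assume $\beta>\rho$.

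*Step 2: An inequality at active points.* Set $\sigma:=0$ for the Euclidean norm and $\sigma:=[2\rho-\beta]_+$ otherwise. We will verify the hypothesis of (9) with $\alpha=\kappa\beta$. Take an active point and let $s:=\|\delta\|$. If $s=0$ or $s\ge s_0$, then $b^\top\delta\le\beta s\le\kappa\beta w$, as required.

Suppose that $0<s<s_0$, and let $u:=\delta/s$. Let $y$ attain $r_x(\delta)$, and put $\gamma:=v(x)-v(y)$ and $G:=\|\gamma\|_*$. Translating all samples shows that
$$r_x(\delta')\le\eta+\lambda\|\delta'\|^p\quad\text{for }\|\delta'\|\le\omega.\tag{10}$$
Equality holds at $\delta'=\delta$, since the point is active and $w\ge s^p$. Thus $\delta$ is an interior maximizer of $\gamma^\top\delta'-\lambda\|\delta'\|^p$ over this ball. Optimality of its direction and length gives
$$\gamma^\top u=G=p\lambda s^{p-1},\qquad h(x)-h(y)=\eta-(p-1)\lambda s^p.$$
Next, $r_x(\delta')\ge a-b^\top\delta'$, so (10) gives $\eta-a\ge\beta t-\lambda t^p$ for $t\in[0,1]$. Finally, (5) gives $\rho\ge h(z)-h(y)+\|\gamma+b\|_*$. Combining these facts yields
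$$\beta t-\lambda t^p-(p-1)\lambda s^p+\|\gamma+b\|_*\le\rho\quad\text{for }t\in[0,1].\tag{11}$$
Note also that $\|\gamma+b\|_*\ge G+b^\top u$.

*Step 3: The range $s\le1$.* With $t=s$, (11) becomes
$$s(\beta-G)+\|\gamma+b\|_*\le\rho.$$
If $G\ge\beta$, then $s(\beta-G)\ge\beta-G$, so $b^\top u\le\rho-\beta<0$. If $G<\beta$, then $\|\gamma+b\|_*\le\rho$. In that case $G\ge\beta-\rho$ and $b^\top u\le\rho-G\le2\rho-\beta$. For the Euclidean norm, $\gamma=Gu$, and $\|Gu+b\|<\|b\|$ forces $b^\top u<0$. In every case, $b^\top\delta\le\sigma$.

*Step 4: The range $1<s<s_0$.* The function $k(s):=ps^{p-1}-(p-1)s^p$ decreases from $1$ to $0$ on $[1,q]$. Take $t=k(s)^{1/p}$ in (11) and use $\|\gamma+b\|_*\ge G+b^\top u$. The terms in $\lambda$ cancel, leaving
$$b^\top u\le\rho-\beta k(s)^{1/p}\le\beta(1-k(s)).$$
The function
$$k(s)+q^{1-p}s^{p-1}=s^{p-1}\big(p+q^{1-p}-(p-1)s\big)$$
is log-concave on $[1,q]$ and is at least $1$ at both endpoints. Hence $1-k(s)\le q^{1-p}s^{p-1}\le\kappa s^{p-1}$, and $b^\top\delta\le\kappa\beta w$.

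Now (9) gives $a\le\kappa\beta+\sigma$. If $\sigma=0$, Lemma 1 gives $\hat R^{\mathbf a}(x)\le C_{p,\omega}\rho$. Otherwise $\beta<2\rho$, and $\hat R^{\mathbf a}(x)\le3\rho+\kappa\beta\le(3+2\kappa)\rho$. Together with (4), this proves both claims. ■

## IV. Lower Bounds

### A. Affine Costs

The constant in (3) cannot be reduced. Our construction includes a decision that is optimal for no distribution in the ball but controls the surrogate's worst case. For $p=1$, we set $\kappa=1$ and $C_{1,\omega}=\infty$.

*Theorem 3:* Fix a norm on $\mathbb R^m$, $p\ge1$, and $\omega\in(1,\infty]$, with $\omega<\infty$ if $p=1$. Let $N=1$, $\hat\xi_1=0$, $\varepsilon=1$, and $\Xi=\{\xi:\|\xi\|\le\omega\}$. For every $C\in(0,C_{p,\omega})$, there are a convex polygon $\mathcal X\subset\mathbb R^2$ and a cost affine in each argument such that the surrogate has a unique minimizer $\hat x$, and
$$\hat R^{\mathbf a}(\hat x)>C\min_{x\in\mathcal X}\hat R^{\mathbf a}(x).$$

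*Proof:* Choose $\beta>1$ with $C<2\beta<C_{p,\omega}$, so that $1-1/\beta<\kappa$. Choose $\tau\in(1,\omega)$ so close to $1$ that $s_1:=\min\{\omega,q\tau\}$ satisfies $s_1^{1-p}>1-1/\beta$. Let $\zeta:=e^\top\xi$, where $\|e\|_*=1$. Take $f(x,\xi)=x_1+x_2\zeta$, and let $\mathcal X$ be the convex hull of
$$0,\qquad z=(1-\beta,\beta),\qquad y=(1-\beta,\beta+1),\qquad y'=(K\tau,-K),$$
where $K>0$ will be large.

For $|\zeta|\le1$, the cost of $z$ is at most $1$, it exceeds that of $y$ by at most $1$, and the cost of $y'$ is positive. At $\zeta=-1$, the cost of $y$ is $-2\beta$. Thus
$$\hat R^{\mathbf a}(z)\le1,\qquad\hat R^{\mathbf a}(0)\ge2\beta.\tag{12}$$
It remains to show that $0$ uniquely minimizes $\hat R=\hat R^{\mathbf p}$.

The set $\hat{\mathcal P}$ is compact in $W_1$, because either $p>1$ or $\Xi$ is compact. Let $\mathbb P_K$ maximize the expectation of the Lipschitz function $R^{\mathbf p}(0,\cdot)$ over it. Since $R^{\mathbf p}(x,\xi)=R^{\mathbf p}(0,\xi)+f(x,\xi)$,
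$$\hat R^{\mathbf p}(x)\ge\hat R^{\mathbf p}(0)+\mathbb E_{\mathbb P_K}[f(x,\xi)].$$
The last term is positive at $z$, $y$ and $y'$, and hence at every nonzero $x\in\mathcal X$, whenever
$$1-1/\beta<\mathbb E_{\mathbb P_K}[\zeta]\le1.\tag{13}$$
The upper bound in (13) holds throughout $\hat{\mathcal P}$. For the lower bound, observe that
$$0\le R^{\mathbf p}(0,\xi)-K[\zeta-\tau]_+\le\beta-1+(\beta+1)|\zeta|.\tag{14}$$
So every limit point of $\mathbb P_K$ as $K\to\infty$ maximizes $\mathbb E[\zeta-\tau]_+$ over $\hat{\mathcal P}$. Maximizing $(s-\tau)/s^p$ over $0<s\le\omega$ gives
$$[\zeta-\tau]_+\le(s_1-\tau)s_1^{-p}\|\xi\|^p\quad\text{on }\Xi,$$
with equality exactly when $\xi=0$ or $\zeta=\|\xi\|=s_1$. The maximizers are therefore the distributions with mass $s_1^{-p}$ on the latter set and the remaining mass at $0$. All have $\mathbb E[\zeta]=s_1^{1-p}$. Hence $\mathbb E_{\mathbb P_K}[\zeta]\to s_1^{1-p}$, and (13) holds for large $K$. ■

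Since $C_{p,\omega}\to\infty$ as $\omega\downarrow1$, the support condition in Assumption 1 cannot be dropped. For $p=m=1$, the instances satisfy Assumptions 1–4 of [3]. Thus no finite factor holds in the class solved there by cutting planes.

The same polygon separates the surrogate from M1 and M2. For M1, we use the known fact that a decision-independent cost can distort its choice [9], [10].

*Proposition 2:* For every $p>1$, neither M1 nor M2 has a finite factor on convex problems with affine costs and $\Xi=\mathbb R$.

*Proof:* Use the preceding polygon with $\zeta=\xi$, $\tau=2$, $\varepsilon=1$ and any $\beta>1$. Take $N>2\beta$ samples, one equal to $-2(N-1)$ and the others equal to $2$. Their mean is zero, so (12) and the upper bound in (13) still hold.

Define $\mathbb P_K$ as before. Comparing it with the translate of $\hat{\mathbb P}$ by $1$ and using (14) gives
$$\mathbb E_{\mathbb P_K}[\xi-2]_+\ge1-1/N-O(1/K).$$
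Let $T$ be the displacement in an optimal coupling of $\hat{\mathbb P}$ and $\mathbb P_K$. Then $[T]_+\ge[\xi-2]_+$ and $\mathbb E|T|\le1$, so
$$\mathbb E_{\mathbb P_K}[\xi]=2\mathbb E[T]_+-\mathbb E|T|\ge1-2/N-O(1/K).$$
Thus (13) holds for large $K$, and $0$ is the unique solution of M2.

Now add $(K+1)\xi$ to $f$, which changes no regret. Every cost is then increasing in $\xi$, so M1 minimizes $x_1+x_2$ and also returns $0$. The claim follows from (12), as $\beta$ is arbitrary. ■

### B. Nonaffine Costs

We next ask whether the affine class can be enlarged. A scalar decision and a single sample suffice to show the obstruction.

*Theorem 4:* Let $p\ge1$, $N=1$ and $\hat\xi_1=0$. Let $\psi:\Xi\to\mathbb R$ be continuous and positive somewhere, with $|\psi(\xi)|\le L\|\xi\|^p$ on $\Xi$ for some $L$. Fix $C>0$. For every sufficiently small $\varepsilon$, there is $c>0$ such that, for
$$\mathcal X=[0,1],\qquad f(x,\xi)=x(c-\psi(\xi)),$$
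every minimizer of the surrogate satisfies $\hat R^{\mathbf a}(\hat x)>C\min_x\hat R^{\mathbf a}(x)$.

*Proof:* Let $A>0$ and $B\ge0$ be the suprema of $[\psi]_+/\|\xi\|^p$ and $[-\psi]_+/\|\xi\|^p$ over $\Xi\setminus\{0\}$. Put $t:=\varepsilon^p$. For a fixed $\theta\in(0,1)$, set $c:=(1-\theta)At$ and
$$F(x):=(1-\theta)Ax+\max\{Bx,A(1-x)\}.$$
We have $\hat R=\hat R^{\mathbf p}$ and
$$R^{\mathbf p}(x,\xi)=\max\{x(c-\psi),(1-x)(\psi-c)\}\le cx+\max\{Bx,A(1-x)\}\|\xi\|^p.$$
Hence $\hat R\le tF$. Conversely, moving mass $t/\|\xi'\|^p$ from $0$ to a fixed $\xi'\ne0$ gives
$$\hat R(x)\ge cx+t\,\frac{x[-\psi(\xi')]_++(1-x)[\psi(\xi')]_+}{\|\xi'\|^p}-O(t^2),$$
uniformly in $x$. Apply this at two points that nearly attain $A$ and $B$. It follows that $\hat R/t\to F$ uniformly as $t\downarrow0$.

The slope of $F$ is $-\theta A<0$ to the left of $x_0:=A/(A+B)$, and $(1-\theta)A+B>0$ to its right. Thus all minimizers $\hat x$ tend to $x_0$. Evaluating the regret under $\hat{\mathbb P}$ gives $\hat R^{\mathbf a}(\hat x)\ge(1-\theta)At\hat x$. On the other hand,
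$$\hat R^{\mathbf a}(0)=\sup_{\mathbb P\in\hat{\mathcal P}}\big[\mathbb E_{\mathbb P}[\psi]-c\big]_+\le\theta At.$$
It suffices to choose $\theta$ with $(1-\theta)x_0>C\theta$. ■

*Corollary 1:* The surrogate has no finite factor on any of the following classes:

(i) affine costs with $\Xi=\mathbb R$, when $p=1$;

(ii) two-stage LPs with objective uncertainty, for any $p\ge1$;

(iii) costs $c(x)+v(x)^\top\xi+c'(x)\varphi(\xi)$, when $p\le2$. Here $\Xi$ is compact with $0$ in its interior, and $\varphi$ is any fixed continuous nonaffine function on $\Xi$ that is $C^2$ near $0$.

*Proof:* For (i), take $\psi(\xi)=\xi$. For (ii), take $\Xi=[-2,2]$ and $\psi(\xi)=[\xi-1]_+$. Then $f(x,\xi)=cx+\min_{0\le z\le x}(1-\xi)z$. For (iii), take $\psi=\pm(\varphi-\varphi(0)-\nabla\varphi(0)^\top\xi)$, with the sign chosen so that it is positive somewhere. Taylor's theorem and compactness give $|\psi|\le L\|\xi\|^p$. ■

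## V. Special Case: Linear Costs on 0/1 Polytopes

The surrogate remains NP-hard in general [3], [4], and further tractable classes are sought in [3]. We give one in which the interchange removes the hardness and also has a small error.

*Assumption 2:* We have $f(x,\xi)=\xi^\top x$, $\Xi=\mathbb R^n$ and $p=2$, and the norm is Euclidean. The set $\mathcal X=\{x:Mx\le b\}$ is a polytope with at least two vertices, all in $\{0,1\}^n$. Its longest edge has length $\ell$.

The edge argument below is familiar from Lagrangian approximation algorithms [11]. The hardness proof adapts a square-root tangency used in [12] for evaluating regret over ellipsoids.

*Proposition 3:* Under Assumption 2, the following hold.

(i) The surrogate is equivalent to the second-order cone program
$$\begin{aligned}\min_{x\in\mathcal X,\ \lambda,\alpha,\alpha',\pi\ge0}\quad&\varepsilon^2\lambda+\hat\mu^\top x+\mathbf 1^\top\alpha+b^\top\pi\\ \text{s.t.}\quad&M^\top\pi=\alpha'-\alpha-\hat\mu,\\&4\lambda\alpha_j\ge x_j^2,\quad4\lambda\alpha'_j\ge(1-x_j)^2\quad\forall j\le n.\end{aligned}$$

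(ii) We have $0\le\hat R-\hat R^{\mathbf a}\le\varepsilon\ell/4$ on $\mathcal X$. In particular, every minimizer of the surrogate is $\varepsilon\ell/4$-optimal for the exact model.

(iii) Given rational $M$, $b$, $\hat\mu$ and $\varepsilon^2$, deciding whether $\min_x\hat R^{\mathbf a}(x)>0$ is NP-hard, even if $M$ is totally unimodular.

*Proof:* (i) Maximizing over $\xi_{1:N}$ in (2) gives
$$\hat R(x)=\inf_{\lambda>0}\max_{y\in\mathcal X}\Big\{\varepsilon^2\lambda+\hat\mu^\top(x-y)+\frac{\|x-y\|^2}{4\lambda}\Big\}.$$
The maximum is attained at a vertex. There, $\|x-y\|^2$ equals
$$D(y):=\sum_j\big[(1-y_j)x_j^2+y_j(1-x_j)^2\big].$$
Since $D$ is affine, substituting it preserves the maximum over $\mathcal X$. The weights $1-y_j$ and $y_j$ are nonnegative, so we may introduce the epigraph variables $\alpha$ and $\alpha'$. Dualizing the LP in $y$ proves (i).

(ii) After this substitution, the objective is convex in $\lambda$ and affine in $y$. The minimax theorem gives
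$$\hat R(x)=\max_{y\in\mathcal X}\big\{\hat\mu^\top(x-y)+\varepsilon\sqrt{D(y)}\big\}.$$
On a level set of $D$ in $\mathcal X$, this objective is affine. Some maximizer is therefore a vertex of such a level set and lies on an edge of $\mathcal X$. Write it as $y=(1-\theta)y^1+\theta y^2$, where $y^1$ and $y^2$ are adjacent vertices. Let $d_i:=\|x-y^i\|$ and $\bar d:=(1-\theta)d_1+\theta d_2$. Then $D(y)=(d_1+d_2)\bar d-d_1d_2$, so
$$\sqrt{D(y)}\le\frac{D(y)}{d_1+d_2}+\frac{d_1+d_2}4=\bar d+\frac{(d_1-d_2)^2}{4(d_1+d_2)}\le\bar d+\frac\ell4.$$
Averaging the inequalities $\hat\mu^\top(x-y^i)+\varepsilon d_i\le\hat R^{\mathbf a}(x)$ proves (ii).

(iii) We reduce from the $k$-clique problem on a graph $(V,E)$, with $k\ge2$. Use $n=1+|V|+|E|$ coordinates in $[0,1]$, indexed by $0$, the nodes and the edges. Impose $y_i\le y_0$ for each node $i$, and $y_e\le y_i$ whenever $i$ is an endpoint of $e$. These constraints are totally unimodular.

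Let $J:=\binom k2$ and $L:=1+k+J$. We may assume $L\le n$, since otherwise there is no $k$-clique. Set $\varepsilon^2:=L$ and
$$\hat\mu^\top y:=\frac{Ly_0+\mathbf 1^\top y}2-\frac{\sum_{e\in E}y_e-(J-1)y_0}{8n^2}.$$
This is positive at every nonzero vertex. Hence $\hat R^{\mathbf a}(x)\ge\hat\mu^\top x>0$ for $x\ne0$, and the optimal value is positive exactly when $\hat R^{\mathbf a}(0)>0$.

A nonzero vertex $y$ has $y_0=1$. If it has $l$ ones, of which $j$ index edges, then
$$-\hat\mu^\top y+\varepsilon\|y\|=-\frac{(\sqrt L-\sqrt l)^2}2+\frac{j-J+1}{8n^2}.$$
For $l\ne L$, the first term is at most $-1/(8n)$, so the sum is nonpositive. For $l=L$, the sum is positive exactly when $j\ge J$. In that case at most $k$ nodes span at least $\binom k2$ edges, so they form a $k$-clique. Conversely, a $k$-clique gives such a vertex. ■

The example in Section II attains the bound $\hat R-\hat R^{\mathbf a}\le\varepsilon\ell/4$. Matroid base polytopes, including spanning tree polytopes, have $\ell=\sqrt2$, so their error bound is independent of the dimension.

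On the unit cube with $\hat\mu=\nu\mathbf 1$ and $\nu\downarrow0$, the worst-case regret of SAA tends to $\varepsilon\sqrt n$, while the optimum tends to $\varepsilon\sqrt n/2$. The surrogate stays within $\varepsilon/4$ of the optimum. Its limiting factor is thus at most $1+1/(2\sqrt n)$, compared with 2 for SAA.

## VI. Concluding Remarks

For affine costs with unrestricted uncertainty, the surrogate of [3] has a finite factor exactly when $p>1$, although its value has no multiplicative bound. The best factor is $C_p$ when $p\le2$, and also when $p>2$ for convex problems with the Euclidean norm.

We have not determined the best constant in the other cases with $p>2$. It lies between $C_p$ and $3+2q^{1-p}<4$ for convex problems, and between $C_p$ and $2C_p$ for arbitrary compact decision sets. Our negative results concern whole classes of costs. They leave room for guarantees on particular nonaffine models, such as the newsvendor problem tested in [3].
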